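# Random projections are universal for structure discovery in PAC-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**
Random projection exploits several benign traits of high dimensional learning problems, including margin, spectral decay and low intrinsic dimension. We ask whether it misses traits that some other general-purpose compression would find. For inputs on the unit sphere we show that, up to a polynomial factor, it misses none. Any scheme that compresses an input to $b$ bits without preferring a coordinate system can be simulated by a Gaussian projection to $k$ dimensions, with expected error $\tilde O(b^3/\sqrt k)$ at every input. The scheme may be nonlinear, discontinuous and interactive, and no margin or smoothness is assumed. As a consequence, empirical risk minimisation over one fixed class of functions on $\mathbb R^k$ competes with the best such scheme on every distribution, with a sample size independent of the ambient dimension. The rate of simulation in $k$ is optimal up to logarithms. For Lipschitz predictors at fixed accuracy we prove more: the signs of $O(b)$ projections match any such $b$-bit encoder, and the required projection dimension is characterised by the Hilbert–Schmidt norms of the derivatives of an approximating polynomial.

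**Keywords** Random projection · Compressive distortion · Universality

## 1 Introduction

A high dimensional learning problem can often be solved from a short description of each input. The reason varies from one problem to another, and it is rarely known in advance. Kabán and Reeve (2024) proposed random projection (RP) as a general way to discover it. They bounded the error of compressive learning by a compressive distortion, and showed, one model at a time, that familiar benign traits make this distortion small. Reeve and Kabán (2021) found families of distributions on which compressive ensembles are nearly minimax optimal.

These results give sufficient conditions. Here we are concerned with the converse: if RP fails on a problem, could a different compression succeed, without any more knowledge of where the structure lies? The candidates include vector quantisers, hash functions, quantised random networks, and protocols in which the predictor questions the sensor adaptively. We prove that none of them saves more than a polynomial factor.

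Earlier comparisons of this kind restrict the task or the competitor. Turnstile streaming algorithms can be made linear (Li et al., 2014), because they must process long sequences of additive updates. Small sketches for distances in a normed space can be made linear at a loss in approximation (Andoni et al., 2018). Kipnis and Reeves (2020) compare one particular code with a Gaussian channel, for Lipschitz estimators. Epperly and Webber (2026) prove that rotation-invariant embeddings are minimax optimal for the randomised SVD. Closest in spirit is the classification of permutation-invariant communication problems by Ghazi et al. (2016), where the answer depends on three counts. Closest in technique is the lower bound of Klartag and Regev (2011) for the vector-in-subspace problem; see Wang (2026) for tight bounds on that problem. To our knowledge, no earlier result covers all prediction tasks and all nonlinear schemes at once.

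After fixing the setting and giving an example, we state the simulation theorem, its PAC consequence and a lower bound in Sect. 2. In Sect. 3 we characterise compressible Lipschitz predictors and treat two model classes. The longer proofs are in the appendices.

### 1.1 Problem setting

#### 1.1.1 Compressive learning

Inputs lie on the unit sphere $S\subset\mathbb R^d$, $d\ge3$. We write $\mathrm{cap}(x,s)=\{z\in S:\|z-x\|\le s\}$. Examples $(X,Y)$ follow an arbitrary distribution $\mathbb P$ on $S\times\mathcal Y$. The loss $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ is bounded, and $L_\ell$-Lipschitz in its first argument. The 0–1 loss is covered by $\ell(u,y)=(1-uy)/2$. The letters $C,c$ denote positive absolute constants.

The matrix $R\in\mathbb R^{k\times d}$ has i.i.d. $\mathcal N(0,1/k)$ entries. Let $\mathcal Q(k,J)$ consist of the functions $\mathbb R^k\to[-1,1]$ whose value is determined by the signs of at most $J$ polynomials of degree at most two, where $\mathrm{sgn}\,0=1$. Our compressive class is
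$$\mathcal H_k=\mathcal Q(k,2^k).$$
With this auxiliary class, the compressive distortion and compressive complexity of Kabán and Reeve (2024) are
$$D_k(h)=E_R\inf_{h_R\in\mathcal H_k}E_X|h_R(RX)-h(X)|,$$
$$\mathcal C_{k,N}(\mathcal H)=E_{X_1,\dots,X_N}\sup_{h\in\mathcal H}E_R\inf_{h_R\in\mathcal H_k}\frac1N\sum_{i=1}^N|h_R(RX_i)-h(X_i)|.$$

#### 1.1.2 Coordinate-free compression

To model a sensor that has no preferred coordinates, we show it $Ux$, where $U$ is a Haar random orthogonal matrix known only to the predictor. The two parties share a random seed and exchange $b$ bits, in any number of rounds. The transcripts of such a protocol are rectangles, which leads to the following definition.

**Definition 1** (Scheme) Let $b\ge1$ be an integer. A *$b$-bit scheme* consists of a seed $\omega$ independent of $U$ and, for each $\omega$, a partition of $S\times O(d)$ into at most $2^b$ sets $A_j\times B_j$, with functions $a_j:O(d)\to[-1,1]$ that vanish outside $B_j$. All of these are jointly measurable. The *output* and the *mean prediction* are
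$$\hat y(x)=\sum_j a_j(U)\mathbf 1_{A_j}(Ux),\qquad f(x)=E_{\omega,U}\,\hat y(x).$$
The scheme is an *encoder* if every $B_j$ equals $O(d)$. We set $\alpha=1$ for encoders, and $\alpha=2$ for general schemes.

Every random map $S\to\{0,1\}^b$ with a rotation-invariant law gives an encoder, together with any decoder that knows the map, since composing the map with $U$ leaves its law unchanged. Our benchmark is
$$\mathrm{OPT}_b(\mathbb P)=\inf E\,\ell(\hat y(X),Y),$$
where the infimum runs over all $b$-bit schemes. Thus both parties may be designed with full knowledge of $\mathbb P$.

### 1.2 A motivating example

The usual analysis of RP relies on a margin or a Lipschitz constant. Nonlinear encoders need neither.

**Proposition 1** (Short codes see arbitrarily fine scales)

1. *For every $v\in S$ and $\tau\in(0,1)$, some 1-bit encoder has $f(v)=1$, and $f(x)=0$ whenever $\|x-v\|>\tau$. Every estimate of $f(x)$ from $R$ and $\mathrm{sgn}(Rx)$ has worst-case mean absolute error at least $(1-k\tau)/2$.*
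2. *If $\mathbb P$ is supported on $M$ distinct inputs with deterministic binary labels, then $\mathrm{OPT}_b(\mathbb P)\le M2^{-b}$ for the 0–1 loss.*

**Proof** Partition $S$ into finitely many cells of diameter at most $\tau$, and let the seed give the cells independent uniform colours. The sensor sends the colour of $Ux$. For the first claim use colours $\pm1$, and output the product of the colours of $Ux$ and $Uv$. If $\|x-v\|=2\tau$, then $\mathrm{sgn}(Rx)=\mathrm{sgn}(Rv)$ with probability at least $1-k\tau$, which gives the lower bound. For the second claim use $2^b$ colours and take $\tau$ below the smallest distance between support points. Output the label of the first support point whose rotated image has the colour received. □

A simulation must therefore handle all scales simultaneously. It will do so through the real values of $Rx$.

## 2 Error bounds relative to the best compression scheme

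### 2.1 Universality of compressive ERM

The following is our main result.

**Theorem 2** (RP simulates every scheme) *Let $2\le k\le d$, and let $f$ be the mean prediction of a $b$-bit scheme. There are functions $h_R\in\mathcal Q(k,2^k/k)$, depending measurably on $R$, such that*
$$\sup_{x\in S}E_R|h_R(Rx)-f(x)|\le C\,\frac{b^{\alpha/2}(b+\log k)^2}{\sqrt k}.\tag{1}$$

We denote the right-hand side with $\alpha=2$ by $\Xi(k,b)$. Accuracy $\epsilon$ thus needs $\tilde O(b^5/\epsilon^2)$ dimensions for encoders, and $\tilde O(b^6/\epsilon^2)$ in general. The proof is given in Sect. 2.2.

The function $h_R$ depends on the scheme, but the class that contains it does not. So a learner need not know which scheme suits its problem.

**Theorem 3** (Oracle inequality) *Let $2\le k\le d$, and let $\hat h_R$ minimise the empirical risk over $\mathcal H_k$ on $(RX_i,Y_i)_{i\le N}$, where the examples are i.i.d. from $\mathbb P$. For every $\mathbb P$,*
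$$E\,\ell(\hat h_R(RX),Y)\le\inf_{b\ge1}\big\{\mathrm{OPT}_b(\mathbb P)+CL_\ell\,\Xi(k,b)\big\}+2L_\ell\,2^{(k+1)^3}\sqrt{\frac{\log(N+1)}N}.$$

**Proof** Fix a scheme. For $i=1,\dots,k$, the function $p_i(x)=\Pr\{\hat y(x)\ge-1+2i/k\}$ is the mean prediction of a $b$-bit scheme. Let $h_{R,i}$ be its simulation from Theorem 2.

For $\xi$ uniform on $[0,1]$, the variable $-1+\frac2k\#\{i:p_i(x)\ge\xi\}$ has the law of $\hat y(x)$ rounded down to a grid of spacing $2/k$. Replacing each $p_i(x)$ by $h_{R,i}(Rx)$ changes it by at most $2\Xi(k,b)$ in mean. For each $\xi$, the result is a member of $\mathcal H_k$ evaluated at $Rx$. Hence
$$E_R\inf_{h\in\mathcal H_k}E\,\ell(h(RX),Y)\le E\,\ell(\hat y(X),Y)+2L_\ell\big(1/k+\Xi(k,b)\big).$$

By symmetrisation and contraction, ERM adds at most $2L_\ell$ times the Rademacher complexity of $\mathcal H_k$. Put $J=2^k$ and $V=(k+1)^2$. Signs of quadratics have VC dimension and dual VC dimension at most $V$. By Sauer's lemma, $J$ quadratics induce at most $(N+1)^{VJ}$ partitions of the sample, each with at most $(J+1)^V$ cells. The supremum in the Rademacher complexity is attained with values $\pm1$ on the cells. Massart's lemma therefore bounds the complexity by
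$$\sqrt{2\big((J+1)^V\log2+VJ\log(N+1)\big)/N}\le2^{(k+1)^3}\sqrt{\log(N+1)/N}.\qquad\square$$

If the function class is itself rotation-invariant, then the competitor needs no symmetry.

**Corollary 4** (Invariant classes) *Let $\mathcal H$ be a class of functions $S\to[-1,1]$ closed under orthogonal maps. Suppose that a measurable public-coin $b$-bit protocol lets a party holding $h\in\mathcal H$ estimate $h(x)$, where $x$ is held by the other party, with mean absolute error at most $\theta$ for every pair $(x,h)$. Then, for every $\mathbb P$ and $2\le k\le d$,*
$$\sup_{h\in\mathcal H}D_k(h)\le\theta+\Xi(k,b),\qquad\mathcal C_{k,N}(\mathcal H)\le\theta+\Xi(k,b).$$

**Proof** Run the protocol on $(Ux,h\circ U^{-1})$ and clip its output to $[-1,1]$. This is a scheme with $\|f-h\|_\infty\le\theta$. Now average (1) over $\mathbb P$, or over the sample. □

A large compressive distortion is therefore an obstruction to every short protocol for the class.

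### 2.2 Simulating a scheme

For $v\in S$, $0<r<2$ and a unit vector $w\perp v$, define
$$z_v(r,w)=(1-r^2/2)\,v+r\sqrt{1-r^2/4}\;w,\qquad f_{v,r}(w)=f(z_v(r,w)).$$
The point $z_v(r,w)$ lies on $S$, at distance $r$ from $v$.

**Property 2.1** *Let $f$ be the mean prediction of a $b$-bit scheme.*

1. *It has norm at most $2^b$ in the reproducing kernel Hilbert space (RKHS) of a continuous kernel $K(x\cdot y)$ with $K(1)\le1$.*
2. *Each $f_{v,r}$ is the mean prediction of a $b$-bit scheme on the unit sphere of $v^\perp$. This scheme is an encoder if the original one is.*

**Proof** In $L^2$ of $(\omega,U)$ with values in $\mathbb R^{2^b}$, put $\Phi_x=2^{-b/2}(\mathbf 1_{A_j}(Ux))_j$ and $a=2^{b/2}(a_j)_j$. Then $f(x)=\langle a,\Phi_x\rangle$, $\|\Phi_x\|\le1$ and $\|a\|\le2^b$. The kernel $\langle\Phi_x,\Phi_y\rangle$ is rotation-invariant. It is continuous because translations are continuous in $L^2$.

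For the second claim write $U=U_0V$, with $U_0$ Haar on $O(d)$ and $V$ independent and Haar on the stabiliser of $v$. Include $U_0$ in the seed, and note that $Uz_v(r,w)=U_0z_v(r,Vw)$. □

Let $P_\rho$ be the Poisson operator, which multiplies spherical harmonics of degree $l$ by $\rho^l$. For $0\le\rho<1$ we have $P_\rho f(x)=Ef(x')$, where the *Poisson point* $x'$ has density $(1-\rho^2)\|\rho x-x'\|^{-d}$ with respect to the uniform probability measure. Since $Ex'=\rho x$, we have $E\|x'-x\|^2=2(1-\rho)$.

Our first ingredient simulates a smoothed scheme.

**Theorem 5** (Simulation at a fixed scale) *Let $f$ be the mean prediction of a $b$-bit scheme, $k\ge1$ and $0<\delta\le1/2$. There is a measurable $\psi$ such that*
$$\sup_{x\in S}E_R\big(\psi(R,\mathrm{sgn}(Rx))-P_{1-\delta}f(x)\big)^2\le\frac{Cb^\alpha}{\delta^2k}.$$

The second says that the fine-scale behaviour in Proposition 1 can only occur near a bounded number of points, which we call *anchors*.

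**Theorem 6** (Local polynomial structure) *Let $f$ have norm at most $\Lambda$ in the RKHS of a continuous kernel $K(x\cdot y)$ on $S$ with $K(1)\le1$. Let $\epsilon>0$, and let $n\ge1$ be an integer with $2^n\ge2\Lambda^2/\epsilon^2$ and $d\ge4n+2$.*

1. *There is a nonempty set $\mathcal V=-\mathcal V\subset S$ of at most $2^{n+2}$ points with the following property. For every $x\notin\mathcal V$, the function $f$ is uniformly within $\epsilon$ of a polynomial of degree less than $n$ on $\mathrm{cap}(x,\mathrm{dist}(x,\mathcal V)/300)$.*
2. *For every $v\in S$ and $\eta\in(0,1]$, the interval $(0,8/5]$ has a partition into at most $C2^nn/\eta$ intervals $(r_-,r_+]$. Each is either* short*, meaning $r_+\le(1+\eta)r_-$, or* quiet*, meaning that $f$ oscillates by at most $2\epsilon$ on $\{z\in S:r_-<\|z-v\|\le r_+\}$.*

Theorem 5 is proved in Appendix 1. Theorem 6 is proved in Appendix 2, along with the following elementary facts.

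**Lemma 7**

1. *Let $\Pi$ be a polynomial of degree less than $n$ with $|\Pi|\le2$ on $\mathrm{cap}(x,s)$, where $s\le1$, and let $z\in S$. If $\|z-x\|\le s/2$ then $|\Pi(z)-\Pi(x)|\le5n\|z-x\|/s$. If $\|z-x\|\ge s$ then $|\Pi(z)|\le2(3\|z-x\|/s)^{2n}$.*
2. *On the unit sphere of $\mathbb R^m$, the Poisson point $w'$ of $w$ with $\rho=1-\delta$ satisfies $E\|w'-w\|^{2n}\le(4\delta+8n/m)^n$.*
3. *For $\delta_0>0$ there is a finitely supported signed measure $\nu$ on $[\delta_0/(4n^2),\delta_0]$, of total variation at most $2$, such that $\int p\,d\nu=p(0)$ for all polynomials $p$ of degree less than $n$.*

**Proof of Theorem 2** Put $\epsilon=1/k$ and $n=2b+\lceil2\log_2k\rceil+1$. We may assume that $n^2\le c\sqrt k$ for a small absolute $c$, since otherwise $h_R=0$ satisfies (1). Set
$$k_1=\lfloor k/2\rfloor,\qquad\eta=4\sqrt{n/k_1},\qquad\delta_0=10^{-9}.$$
Then $\eta\le10^{-4}$ and $n/(d-1)\le\delta_0$. By Property 2.1, Theorem 6 applies with $\Lambda=2^b$. Take its anchors $\mathcal V$, a partition for each anchor, and the measure $\nu$ of Lemma 7.

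*The decoder.* Split $\sqrt kR$ into its first $k_1$ rows $G_1$ and the remaining rows $G_2$. Choose the anchor $v$ that minimises
$$\hat r_v=\|G_1x-G_1v\|/\sqrt{k_1},$$
breaking ties in a fixed order. Output $f(v)$ if $\hat r_v=0$, and output $0$ if $\hat r_v>8/5$. Otherwise let $\bar r$ be the right endpoint of the interval that contains $\hat r_v$.

Let $O_v$ have $k-k_1-1$ orthonormal rows orthogonal to $G_2v$, chosen as a measurable function of $G_2v$. The restriction of $G_2$ to $v^\perp$ is independent of $G_2v$. Hence, given $G_1$, the rows of $O_vG_2$ are independent standard Gaussian vectors in $v^\perp$. If $x=z_v(r,w)$, then $\mathrm{sgn}(O_vG_2x)=\mathrm{sgn}(O_vG_2w)$.

For each $\delta$ in the support of $\nu$, apply Theorem 5 to $f_{v,\bar r}$ and these signs. Integrate the estimates against $\nu$, and clip the result to $[-1,1]$. Before clipping, and given $G_1$, this estimates
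$$I(\bar r):=\int P_{1-\delta}f_{v,\bar r}(w)\,\nu(d\delta)$$
with mean absolute error at most $Cb^{\alpha/2}n^2/\sqrt k$. It remains to compare $I(\bar r)$ with $f(x)$.

*Locating the input.* If $x\in\mathcal V$, the output is almost surely $f(x)$, so suppose $x\notin\mathcal V$. By the chi-square bound, all distances from $x$ to anchors are estimated within a factor $1\pm\eta$, except with probability $2^{n+3}e^{-2n}\le C\epsilon$. We work on this event.

As $\mathcal V=-\mathcal V$, we have $\mathrm{dist}(x,\mathcal V)\le\sqrt2$. Hence $r=\|x-v\|\le1.01\,\mathrm{dist}(x,\mathcal V)$, and both $r$ and $\hat r_v$ lie in $(0,8/5)$.

Put $r'=\bar r$ if the chosen interval is short, and $r'=\hat r_v$ otherwise. In both cases
$$|r'-r|\le3\eta r,\qquad|I(\bar r)-I(r')|\le4\epsilon.\tag{2}$$
Let $x'=z_v(r',w)$. The curve $z_v(\cdot,w)$ has speed at most $2$ on $(0,8/5]$, so $\|x'-x\|\le6\eta r$. Both $x$ and $x'$ are thus at distance at least $r/2$ from $\mathcal V$, and their caps in Theorem 6 have radius at least $r/600$. Lemma 7(1), applied at $x$, gives
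$$|f(x')-f(x)|\le2\epsilon+Cn\eta.\tag{3}$$

*Removing the smoothing.* Let $\Pi$ be the polynomial that Theorem 6 provides at $x'$. We have $\|z_v(r',w')-x'\|\le2r\|w'-w\|$ for every unit $w'\perp v$. So Lemma 7(1) gives
$$|(f-\Pi)(z_v(r',w'))|\le\epsilon+3\,(3600\|w'-w\|)^{2n}.$$
For $\delta\le\delta_0$, Lemma 7(2) bounds the Poisson mean of the right-hand side by $\epsilon+3(12\cdot3600^2\delta_0)^n\le\epsilon+2^{-n}\le2\epsilon$.

Now $\Pi(z_v(r',w'))$ is a polynomial of degree less than $n$ in $w'$, so its Poisson mean is a polynomial of degree less than $n$ in $\delta$. Thus $\delta\mapsto P_{1-\delta}f_{v,r'}(w)$ is within $2\epsilon$ of such a polynomial on $[0,\delta_0]$. Its value at $0$ is $f(x')$, and therefore
$$|I(r')-f(x')|\le6\epsilon.\tag{4}$$
Adding (2)–(4) to the estimation error proves (1).

*The class of the decoder.* The output is determined by the comparisons between the numbers $\hat r_v^2$, their comparisons with the squared endpoints, and the signs of the vectors $O_vG_2x$. These are the signs of at most
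$$|\mathcal V|^2+|\mathcal V|(C2^nn/\eta+k)\le C4^nk\le2^k/k$$
polynomials of degree at most two in $Rx$. □

### 2.3 Tightness of the bounds

**Theorem 8** (Lower bound) *For all $b,k\ge1$ and all sufficiently large $d$, there is a $b$-bit encoder whose mean prediction satisfies*
$$\inf_\psi\sup_{x\in S}E_R|\psi(R,Rx)-f(x)|\ge c\min\{1,\sqrt{b/k}\},$$
*where $\psi$ ranges over all measurable functions. The same holds with $P_{1/2}f$ in place of $f$.*

The proof is in Appendix 4. It shows that the dependence on $k$ in Theorem 2 is optimal up to $\log^2k$. It also shows that Theorem 5 is optimal in both $b$ and $k$ for encoders at $\delta=1/2$. We do not know the best power of $b$ in Theorem 2.

Theorem 3 uses $\exp(\mathrm{poly}(b/\epsilon))$ examples, and exponential growth in $b$ is unavoidable. Indeed, take $M=\lfloor\epsilon2^b\rfloor$ equally likely points with random labels. Proposition 1 gives $\mathrm{OPT}_b\le\epsilon$, whereas any learner with $N\le M/2$ examples has average error at least $1/4$.

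Some invariance is also necessary. A sensor that knows the coordinates can send $\mathrm{sgn}(x_1)$ in one bit. The argument of Appendix 4 shows that no projection dimension independent of $d$ recovers this bit.

## 3 Which traits make a problem compressible

We now apply these results to the question of which predictors survive projection. Theorem 9 and Proposition 10 are proved in Appendix 3.

### 3.1 Lipschitz predictors

For Lipschitz predictors the polynomial loss disappears, and a single trait is both necessary and sufficient. Throughout, the norm of a tensor is its Hilbert–Schmidt norm. Given $h:S\to[-1,1]$, we define four positive integers.

- $\mathsf k_\epsilon$ is the least $k$ for which some measurable $\psi$ has $\sup_xE_R|\psi(R,Rx)-h(x)|\le\epsilon$.
- $\mathsf s_\epsilon$ is defined in the same way, with $\mathrm{sgn}(Rx)$ in place of $Rx$.
- $\mathsf b_\epsilon$ is the least $b$ for which some $b$-bit encoder has $\|f-h\|_\infty\le\epsilon$.
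- $\kappa_\epsilon$ is the least $\kappa$ for which some polynomial $W$ of degree at most $\kappa$ satisfies
$$|W(x)-h(x)|\le\epsilon,\qquad\|\nabla^lW(x)\|^2\le l!\,\kappa^l\qquad\text{for all }x\in S,\ l\ge1.$$

**Theorem 9** (Characterisation of compressibility) *If $h$ is $L$-Lipschitz, $L\ge1$ and $0<\epsilon\le1/2$, then*
$$\mathsf k_{2\epsilon}\le\mathsf s_{2\epsilon}\le\frac{C\kappa_\epsilon}{\epsilon^2},\qquad\kappa_{3\epsilon}\le\frac{CL^4}{\epsilon^4}\Big(\mathsf b_\epsilon+\log\frac1\epsilon\Big),\qquad\mathsf b_{3\epsilon}\le C\,\mathsf k_\epsilon\log\frac{2L}\epsilon.$$
*If $h$ is within $\epsilon$ of the mean prediction of any $b$-bit scheme, the middle inequality holds with $b^2$ in place of $\mathsf b_\epsilon$.*

The four quantities therefore agree up to factors that depend only on $L$ and $\epsilon$, and constant-factor changes of accuracy. In particular, random hyperplane codes (Charikar, 2002) have the optimal order of length for every Lipschitz predictor, and interaction saves at most a square root.

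### 3.2 Kernel machines

A margin survives random projection of the space in which it is measured (Arriaga & Vempala, 1999). For a kernel machine that is the feature space (Balcan et al., 2006). Theorem 2 lets us project the *inputs* instead, uniformly over the kernel.

**Proposition 10** *Let $h$ have norm at most one in the RKHS of any continuous kernel $K(x\cdot y)$ on $S$ with $K(1)=1$. For every $\mathbb P$ and $2\le k\le d$,*
$$D_k(h)\le C\,(\log k)^{5/2}/\sqrt k.$$

Up to logarithms, this is the rate for linear functions. The bandwidth and smoothness of the kernel do not enter, although the Lipschitz constant of $h$ can be arbitrarily large.

### 3.3 Quadratic models

For $h(x)=x^TAx$ with $A$ symmetric and $\|A\|_{\rm op}\le1$, we can read off the derivatives directly. Lemma 14 in Appendix 1 gives, for $k\ge2$,
$$D_k(h)\le5\|A\|_{\rm op}/\sqrt k+8\|A\|_F/k.$$
With quadratic functions as the auxiliary class, Kabán and Reeve (2024, Proposition 11) obtained a bound of order $\|A\|_*/\sqrt k$. For a projector of rank $m$, the sufficient dimension drops from order $m^2$ to order $\sqrt m$. This is the order of the protocol of Raz (1999) for the vector-in-subspace problem.

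## 4 Conclusions

We showed that Gaussian projection can exploit whatever structure a short coordinate-free code can exploit, and that one compressive ERM learner does so on every distribution. The cost in dimension is polynomial in general, and linear for encoders of Lipschitz predictors. The results concern normalised inputs and make no claim about computation. They do not cover sensors aligned with the data distribution, such as PCA. It remains open whether the rate $\sqrt{b/k}$ can be attained without any regularity.

## Appendix 1 Proof of Theorem 5

We bound the derivatives of the smoothed mean prediction, and then estimate a polynomial approximation of it without bias. Bounding low-degree coefficients by hypercontractivity goes back to Kahn et al. (1988), and was used on the sphere by Klartag and Regev (2011). Ellis et al. (2024) transfer hypercontractivity to compact groups by a Gaussian coupling. The role of Hilbert–Schmidt derivatives in functional estimation is due to Ibragimov et al. (1987).

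For a symmetric tensor $T$ of order $n$, write $T[w]=\langle T,w^{\otimes n}\rangle$. This polynomial is harmonic exactly when $T$ is traceless. In that case $E|T[g]|^2=n!\|T\|^2$ for a standard Gaussian vector $g$. Put $(m)_n=m(m+1)\cdots(m+n-1)$ and
$$(a\star\phi)(x)=E_U\,a(U)\phi(Ux).$$
Multipliers on spherical harmonic degrees commute with the map $\phi\mapsto a\star\phi$. Functions may be complex-valued, and $L^p$ norms refer to invariant probability measures.

**Lemma 11** *Let $m\ge2$, and let $T$ be a real traceless unit tensor of order $n\ge1$ on $\mathbb R^m$. Let $q,q'\ge2$ have conjugate exponents $p,p'$. For $w$ uniform on the unit sphere of $\mathbb R^m$,*
$$|E_w(a\star\phi)(w)T[w]|\le(6qq')^{n/2}\frac{n!}{(m)_n}\|a\|_{p'}\|\phi\|_p.$$

**Proof** Let $M$ be the traceless part of $E\phi(w)w^{\otimes n}$, and put $\chi(V)=\langle V^{\otimes n}T,M\rangle$ for any $m\times m$ matrix $V$, with the bilinear pairing. The left-hand side equals $|E_Ua(U)\chi(U)|$.

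Write $g=\|g\|w$. Since $E\|g\|^{2n}\ge(m)_n$, hypercontractivity gives $\|M[w]\|_q\le q^{n/2}(n!/(m)_n)^{1/2}\|M\|$. As $\|M\|^2=E\phi(w)\overline{M[w]}$, Hölder's inequality yields
$$\|M\|\le q^{n/2}(n!/(m)_n)^{1/2}\|\phi\|_p.$$
By Hölder's inequality again, it is enough to prove
$$\|\chi(U)\|_{q'}\le(6q')^{n/2}(n!/(m)_n)^{1/2}\|M\|.\tag{5}$$
If $n>m$, this follows from $|\chi(U)|\le\|M\|$ and $(m)_n/n!\le4^n$.

Suppose $n\le m$. Let $G=UH$ be the polar decomposition of a matrix with i.i.d. $\mathcal N(0,1/m)$ entries. Then $U$ is Haar and independent of $H$. The operator $EH^{\otimes n}$ commutes with rotations, and symmetric tensors decompose without multiplicity. So it acts on traceless tensors as a scalar $\mu$. Testing on $(e_1+ie_2)^{\otimes n}$ gives
$$\mu=E\big((H_{11}+H_{22})/2\big)^n\ge(E\,\mathrm{tr}H/m)^n\ge3^{-n/2}.$$
The last step uses Hölder's inequality, with $E\,\mathrm{tr}H^2/m=1$ and $E\,\mathrm{tr}H^4/m=2+1/m\le3$.

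Thus $E[\chi(G)\mid U]=\mu\chi(U)$. The polynomial $\chi$ is harmonic in the entries of $G$, so $E|\chi(G)|^2=n!m^{-n}\|M\|^2$. Jensen's inequality, hypercontractivity and $(m)_n\le(2m)^n$ now give (5). □

**Lemma 12** *Let $F$ be the harmonic extension of $f$ to the unit ball. Let $x\in S$, $l\ge1$, and $\rho=1-\delta$ with $0<\delta\le1/2$.*

1. *If $f=a\star\phi$ with $|a|\le1$, then $\|\nabla^lF(\rho x)\|\le l!\,(160/\delta)^l\|\phi\|_2$ for real $a,\phi$.*
2. *If $f$ is the mean prediction of a $b$-bit scheme, then $\|\nabla^lF(\rho x)\|^2\le l!\,(C\max\{l,b^\alpha\}/\delta^2)^l$.*

**Proof** Let $m=d-1$, and fix a real traceless unit tensor $T$ of order $n\ge0$ on $x^\perp$. Define
$$\tau_f(\lambda)=\langle\nabla^nF(\lambda x),T\rangle/n!.$$
Expanding $f$ in spherical harmonics shows that $\tau_f$ extends analytically to $|\lambda|<1$, and that
$$\tau_f(\lambda'\lambda)=(\lambda')^{-n}\tau_{P_{\lambda'}f}(\lambda)\qquad(0<|\lambda'|\le1).\tag{6}$$

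*Tangential derivatives.* Let $0\le\lambda<1$. Write the Poisson point with parameter $\lambda$ as $x'=\cos\theta\,x+\sin\theta\,w$. Then $w$ is uniform on the unit sphere of $x^\perp$ and independent of $\theta$. We claim that
$$\tau_f(\lambda)=\frac{(d/2)_n}{n!}\,E\Big[f(x')\Big(\frac{2\sin\theta}{\|\lambda x-x'\|^2}\Big)^nT[w]\Big].\tag{7}$$
Traceless tensors are spanned by the tensors $\zeta^{\otimes n}$ with $\zeta$ in the complexification of $x^\perp$ and $\zeta\cdot\zeta=0$. Moving from $\lambda x$ to $\lambda x+s\zeta$ multiplies the Poisson kernel by $(1-2s\,\zeta\cdot x'/\|\lambda x-x'\|^2)^{-d/2}$. The coefficient of $s^n$ gives (7).

We have $\|\lambda x-x'\|\ge\max\{\sin\theta,1-\lambda\}$ and $(d/2)_n\le(m)_n$. Condition on $\theta$, write $U=U_0V$ as in Property 2.1, and apply Lemma 11 for each $U_0$. Taking $q'=2$, and averaging over $U_0$ with Jensen's inequality, gives
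$$|\tau_{a\star\phi}(\lambda)|\le\big(7\sqrt q/(1-\lambda)\big)^n\|\phi\|_p.\tag{8}$$
For a scheme take $q'=q$. The rectangles of the restricted scheme have product measures $\pi_j$ that sum to one, so $\sum_j\pi_j^{1/p}\le2^{b/q}$. Hence
$$|\tau_f(\lambda)|\le2^{b/q}\big(5q/(1-\lambda)\big)^n.\tag{9}$$
Both bounds are immediate when $n=0$.

*Radial derivatives.* Put $\rho_0=1-\delta/2$. For complex $\lambda$ with $|\lambda-\rho|\le\delta/2$, we have $1/4\le|\lambda/\rho_0|\le1$. So (6) and (8) give
$$|\tau_{a\star\phi}(\lambda)|\le(56\sqrt q/\delta)^n\|P_{\lambda/\rho_0}\phi\|_p.\tag{10}$$
With $\Gamma=q^{\alpha/2}$, we claim that every scheme satisfies
$$|\tau_f(\lambda)|\le2^{3b/q}(56\Gamma/\delta)^n\qquad\text{for }|\lambda-\rho|\le\delta/(8\Gamma).\tag{11}$$

For an encoder, write $\lambda/\rho_0=e^{-s}$. Since $\log(\rho_0/\rho)\ge\delta/2$ and $|\log(\lambda/\rho)|\le4|\lambda-\rho|$, we have $\sin|\arg s|\le q^{-1/2}$. By the sector bound in Appendix 5, $P_{e^{-s}}$ is a contraction on $L^p$. Summing (10), with $\sum_j\|\mathbf 1_{A_j}\|_p\le2^{b/q}$, gives (11).

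For a general scheme, consider $(\delta/(40q))^n\tau_f$ on the disc $|\lambda-\rho|\le\delta/2$. It is bounded by $2^b$, by (10) with exponent $2$. On the real diameter it is bounded by $2^{b/q}$, by (9). The two-constants bound in Appendix 5 gives $2^{3b/q}$ on the concentric disc of radius $\delta/(2q)$. This proves (11).

Cauchy's estimate now gives, for $j+n=l$,
$$|\tau_f^{(j)}(\rho)|/j!\le\Theta:=2^{3b/q}(56\Gamma/\delta)^l.\tag{12}$$
For $f=a\star\phi$, (10) with $q=2$ gives (12) with $\Theta=(80/\delta)^l\|\phi\|_2$ instead.

*The full tensor.* Let $Q(t,u)=\nabla^lF(\rho x)[tx+u]/l!$ for $u\perp x$. Expand it uniquely as
$$Q=\sum_{n=0}^l\sum_{2i\le j}t^{j-2i}\|u\|^{2i}Y_{n,i}[u],\qquad j=l-n,$$
with $Y_{n,i}$ traceless of order $n$. Taking the supremum over $T$ in (12) gives $\|Y_{n,0}\|\le\Theta$. As $Q$ is harmonic,
$$Y_{n,i}=\frac{(-1)^ij!}{(j-2i)!\,\varpi_i}Y_{n,0},\qquad\varpi_i=\prod_{s=0}^{i-1}(2s+2)(2s+2n+m)\ge(2i)!.$$

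Use the Fischer inner product, in which multiplication by a variable is adjoint to differentiation. The terms of $Q$ are orthogonal, and the term $(n,i)$ has squared norm $(j-2i)!\,\varpi_i\,n!\|Y_{n,i}\|^2$. The squared norm of $Q$ is $\|\nabla^lF(\rho x)\|^2/l!$. Therefore
$$\frac{\|\nabla^lF(\rho x)\|^2}{l!}\le\sum_{n=0}^lj!\,n!\,\Theta^2\sum_i\binom j{2i}\le l!\,4^l\Theta^2.$$
This proves the first statement. For the second, choose $q=\max\{2,b/l\}$, so that $2^{3b/q}\le8^l$, and use $l!\le l^l$. □

**Lemma 13** *Let $f$ be the mean prediction of a $b$-bit scheme, $\beta\ge b$ and $0<\delta\le1/2$. There is a polynomial $W$ of degree at most $5\beta/\delta$ such that, on $S$,*
$$|W-P_{1-\delta}f|\le e^{-\beta},\qquad\|\nabla^lW\|^2\le l!\,\big(C_0\max\{b^\alpha,\min(l,\beta)\}/\delta^2\big)^l\quad(l\ge1),$$
*where $C_0\ge1$ is an absolute constant.*

**Proof** Let $f_i$ be the homogeneous harmonic components of $f$. Put $D=\lceil4\beta/\delta\rceil$ and $W=\sum_{i\le D}\rho^if_i$, with $\rho,\rho_0$ as above.

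The difference $F(\rho z)-W(z)$ is the harmonic extension of $\sum_{i>D}(\rho/\rho_0)^if_i$, evaluated at $\rho_0z$. This sum has the form $E_\omega\sum_ja_j\star\phi_j$, with $\sum_j\|\phi_j\|_2\le2^be^{-\delta D/2}\le e^{-\beta}$. The uniform bound follows. The two parts of Lemma 12 then give the derivative bound for $l\le\beta$.

For $\beta<l\le D$, put $\rho'=1-l/(2D)$. Then $W(z)$ is the harmonic extension of $\sum_{i\le D}(\rho/\rho')^if_i$, evaluated at $\rho'z$. This sum has the same form, with $\sum_j\|\phi_j\|_2\le2^b(\rho')^{-D}\le(2e)^l$. Lemma 12(1) gives
$$\|\nabla^lW\|^2\le l!^2(CD/l)^{2l}\le l!\,(C\beta/\delta^2)^l.$$
Derivatives of order above $D$ vanish. □

**Lemma 14** *For every polynomial $W$ of degree at most $k$, there is a measurable $\psi$ such that, for all $x\in S$,*
$$E\big(\psi(R,\mathrm{sgn}(Rx))-W(x)\big)^2\le\sum_{l\ge1}\frac{\|\nabla^lW(x)\|^2}{l!}\Big(\frac5k\Big)^l.$$

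**Proof** Let $g_i$ be the rows of $\sqrt kR$, and put $y_i=\sqrt{\pi/2}\,\mathrm{sgn}(g_i\cdot x)g_i$. These vectors are independent, with mean $x$ and covariance at most $(\pi/2)I$. Let $\psi$ be the unique symmetric multi-affine function of $(y_1,\dots,y_k)$ that equals $W$ on the diagonal. By uniqueness,
$$\psi=\sum_{l=0}^k\frac{1}{l!\binom kl}\sum_{|I|=l}\Big\langle\nabla^lW(x),\bigotimes_{i\in I}(y_i-x)\Big\rangle.$$
Terms with distinct sets $I$ are orthogonal. The mean squared error is therefore at most $\sum_{l\ge1}(\pi/2)^l\|\nabla^lW(x)\|^2/(l!^2\binom kl)$. Finally, $l!\binom kl\ge(k/e)^l$ and $\pi e/2<5$. □

**Proof of Theorem 5** Put $\beta=\delta^2k/(10C_0)$. If $\beta<b^\alpha$, take $\psi=0$. Otherwise the polynomial of Lemma 13 has degree at most $k$, and Lemma 14 bounds the variance by $\sum_lu_l^l$, where
$$u_l=\frac{\max\{b^\alpha,\min(l,\beta)\}}{2\beta}\le\min\Big\{\frac12,\frac{lb^\alpha}{2\beta}\Big\}.$$
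The sum is at most $\frac{b^\alpha}{2\beta}\sum_ll\,2^{1-l}=2b^\alpha/\beta$. The squared bias is at most $e^{-2\beta}\le1/\beta$. □

## Appendix 2 Proofs of Theorem 6 and Lemma 7

Ziegel (2014) showed that isotropic positive definite kernels on $S$ have about $d/2$ derivatives away from the poles. We need a quantitative version that is uniform in the kernel and in $d$.

**Lemma 15** *Let $K$ be as in Theorem 6, and $1\le j\le(d-2)/4$. Then*
$$|K^{(j)}(u)|\le j!\,\big(4/(1-u^2)\big)^j\qquad(|u|<1).\tag{13}$$
*Put $\Delta(x,y)=\min\{\|x-y\|,\|x+y\|\}$. If $0<s\le\Delta(x,y)/100$, then $z\mapsto K(z\cdot y)$ is within $(13s/\Delta(x,y))^j$ of a polynomial of degree less than $j$ on $\mathrm{cap}(x,s)$.*

**Proof** Let $Z_l^\lambda$ be the Gegenbauer polynomial normalised to equal $1$ at $1$, and set $\lambda=(d-2)/2$. By Schoenberg's theorem, it suffices to prove (13) for each $Z_l^\lambda$ with $l\ge j$. The resulting bounds also justify termwise differentiation. Repeated differentiation gives
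$$(Z_l^\lambda)^{(j)}=\gamma_0\cdots\gamma_{j-1}Z_{l-j}^{\lambda+j},\qquad\gamma_i=\frac{(l+\lambda)^2-(\lambda+i)^2}{2\lambda+1+2i}.$$

Apply the addition formula of Appendix 5 with $\mu=\lambda-j\ge j$ and $L=l+j$. Setting $t=1$ and keeping one term gives
$$\sigma_{2j}(1-u^2)^{2j}Z_{l-j}^{\lambda+j}(u)^2\le1.$$
To find $\sigma_{2j}$, differentiate the formula $2j$ times in $t$, divide by $(1-u^2)^{2j}$, and let $u\to1$. This gives
$$\prod_{i=-j}^{j-1}\gamma_i=\sigma_{2j}\,(2j)!\prod_{i=0}^{2j-1}\frac{2j+2\mu-1+i}{2\mu+2i}\le\sigma_{2j}\,(2j)!\,4^j\le\sigma_{2j}\,16^jj!^2.$$
The $\gamma_i$ are positive and decreasing in this range, so the left-hand side is at least $(\gamma_0\cdots\gamma_{j-1})^2$. The last three displays imply (13).

For the second claim put $u_0=x\cdot y$ and $\vartheta=\sqrt{1-u_0^2}\ge\Delta(x,y)/\sqrt2$. On the cap,
$$|z\cdot y-u_0|\le s^2/2+s\vartheta\le2s\vartheta\le\vartheta^2/35.$$
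So $1-u^2\ge0.9\vartheta^2$ for $u$ between $u_0$ and $z\cdot y$. By (13), the Taylor remainder at $u_0$ is at most $(9s/\vartheta)^j\le(13s/\Delta(x,y))^j$. □

**Proof of Theorem 6** Write $f(x)=\langle f,\Phi_x\rangle$, with $\Phi$ the feature map. We use one counting argument twice. Suppose that $\psi_1,\dots,\psi_M$ satisfy
$$\|\psi_i\|\le1,\qquad\langle f,\psi_i\rangle\ge\epsilon,\qquad|\langle\psi_i,\psi_j\rangle|\le2^{-n}\quad(i\ne j).\tag{14}$$
Then $M^2\epsilon^2\le\Lambda^2(M+M^22^{-n})$, and hence $M\le2\Lambda^2/\epsilon^2\le2^n$.

*Part 1.* Call a cap *rough* if no polynomial of degree less than $n$ is uniformly within $\epsilon$ of $f$ on it. By uniform continuity, the radii of rough caps are bounded away from zero. By Hahn–Banach, each rough cap carries a signed measure $\mu$ of total variation one that annihilates these polynomials and has $\int f\,d\mu>\epsilon$.

Choose rough caps $\mathrm{cap}(x_i,s_i)$ successively. At step $i$, a rough cap $\mathrm{cap}(x,s)$ is *admissible* if $\Delta(x,x_j)\ge100(s+s_j)$ for all $j<i$. Take an admissible cap whose radius is at most twice the infimum of the admissible radii. Let $\mu_i$ be its measure, and put $\psi_i=\int\Phi_z\,\mu_i(dz)$.

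If $y$ lies in another chosen cap, then $\Delta(x_i,y)\ge100s_i$. Lemma 15 gives $|\langle\psi_i,\Phi_y\rangle|\le0.13^n$. So (14) holds, and the process stops after at most $2^n$ steps.

Let $\mathcal V$ consist of the points $\pm x_i$ and $\pm e_1$. Every rough cap $\mathrm{cap}(x,s)$ has a first index $i$ with $\Delta(x,x_i)<100(s+s_i)$. It was admissible at step $i$, so $s_i\le2s$ and $\mathrm{dist}(x,\mathcal V)<300s$. This proves the first part.

*Part 2.* Start with $r_0=8/5$. Given $r_i$, let $r_i'$ be the least $r\in[0,r_i]$ for which $(r,r_i]$ is quiet, counting the empty interval as quiet. Stop if $r_i'=0$. Otherwise, by compactness, the shell $\{z:r_i'\le\|z-v\|\le r_i\}$ contains points $z_i,z_i'$ with $f(z_i)-f(z_i')\ge2\epsilon$. Put
$$\psi_i=(\Phi_{z_i}-\Phi_{z_i'})/2,\qquad r_{i+1}=2^{-n}r_i'/200.$$

Every $y$ in shell $i$ has $\Delta(v,y)\ge\min\{r_i',6/5\}\ge3r_i'/4$. By Lemma 15 with $j=1$, the function $z\mapsto K(z\cdot y)$ is within $2^{-n}$ of a constant on $\mathrm{cap}(v,r_{i+1})$. This cap contains all later shells, so (14) holds.

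There are therefore at most $2^n$ indices with $r_i'>0$. The intervals $(r_i',r_i]$ are quiet. Each remaining interval $(r_{i+1},r_i']$ splits into at most $Cn/\eta$ short intervals. □

**Proof of Lemma 7** *Part 1.* Restrict $\Pi$ to a great circle through $x$ and $z$. This gives a trigonometric polynomial $p(t)$ of degree less than $n$, with $\|z-x\|=2|\sin(t/2)|$. It is bounded by $2$ for $|t|\le t_0$, where $s=2\sin(t_0/2)$. By Videnskii's inequality, its derivative with respect to the chord length $r$ is at most $4n/\sqrt{s^2-r^2}$. This gives the first bound.

For the second, put $u=\tan(t/2)$ and $u_0=\tan(t_0/2)\le1$. Then $(1+u^2)^np(t)$ is a polynomial in $u$ of degree at most $2n$, bounded by $2^{n+1}$ on $[-u_0,u_0]$. Chebyshev's growth bound gives $|p(t)|\le2^{n+1}(2|\sin(t/2)|/u_0)^{2n}$, which implies the claim.

*Part 2.* On the unit ball let $\varphi(z)=1-z\cdot w+(1-\|z\|^2)/2+4n/m$. The Laplacian of $\varphi^n$ equals
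$$n\varphi^{n-2}\big((n-1)\|z+w\|^2-m\varphi\big)\le0.$$
Hence $E\varphi(w')^n\le\varphi(\rho w)^n\le(2\delta+4n/m)^n$. Also $\|w'-w\|^2\le2\varphi(w')$.

*Part 3.* By Markov's inequality for polynomials, the maximum of $|p|$ on $[0,\delta_0]$ is at most twice its maximum on $[\delta_0/(4n^2),\delta_0]$. So evaluation at $0$ has norm at most $2$ for the uniform norm of the smaller interval. The theorems of Hahn–Banach and Carathéodory give $\nu$. □

## Appendix 3 Proofs for Section 3

**Proof of Theorem 9** Clearly $\mathsf k_{2\epsilon}\le\mathsf s_{2\epsilon}$. With $k=\lceil10\kappa_\epsilon/\epsilon^2\rceil$, Lemma 14 gives mean squared error at most $\sum_l(\epsilon^2/2)^l\le\epsilon^2$ for the approximating polynomial. This bounds $\mathsf s_{2\epsilon}$.

Put $\delta=\epsilon^2/(2L^2)$ and $\rho=1-\delta$, so that $\|P_\rho h-h\|_\infty\le\epsilon$. Lemma 13 with $\beta=b+\log(1/\epsilon)$ gives both bounds on $\kappa_{3\epsilon}$.

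For the last inequality we transmit a projection of a Poisson point by rejection sampling, as in Harsha et al. (2010). Let $k=\mathsf k_\epsilon$, with decoder $\psi$ clipped to $[-1,1]$. Put a copy $G$ of $R$ in the seed. For $z\in S$ with Poisson point $z'$, let $\Lambda(z,\cdot)$ be the density of $Gz'$ with respect to the image $Q$ of the uniform measure under $G$.

For uniform $z$, the quantity $E_z\int\Lambda^2dQ$ is the squared Hilbert–Schmidt norm of $P_\rho$ on functions of $Gz$. A homogeneous harmonic polynomial that is invariant under $O(\ker G)$ is determined by its restriction to the row space of $G$. Hence
$$E_z\int\Lambda^2dQ\le\sum_l\binom{l+k-1}l\rho^{2l}=(1-\rho^2)^{-k}\le\delta^{-k}.$$

Put $t=6\delta^{-k}/\epsilon$, and add $M=\lceil t\log(6/\epsilon)\rceil$ independent samples $y_i\sim Q$ to the seed. The sensor holds $z=Ux$ and accepts each $y_i$ with probability $\min\{1,\Lambda(z,y_i)/t\}$, using coins from the seed. It sends the first accepted index $i$, or $1$ if there is none. The predictor outputs $\psi(GU,y_i)$.

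Let $\tau=\int_{\Lambda>t}\Lambda\,dQ$, so that $E\tau\le\epsilon/6$. Given acceptance, the law of $y_i$ is within total variation $\tau$ of the law of $Gz'$. No sample is accepted with probability at most $e^{-M(1-\tau)/t}\le\tau+\epsilon/6$. The mean prediction is therefore within $\epsilon$ of $E\psi(GU,Gz')$.

Finally, $U^Tz'$ is a Poisson point of $x$ independent of $GU$, and $GU$ has the law of $R$. So $E\psi(GU,Gz')$ is within $\epsilon$ of $P_\rho h(x)$, and within $2\epsilon$ of $h(x)$. Thus $\mathsf b_{3\epsilon}\le\lceil\log_2M\rceil$. □

**Proof of Proposition 10** Let the seed be an isonormal Gaussian process $\xi$ on the RKHS, in a jointly measurable version, and put $t=2\sqrt{\log k}$. The sensor sends $\mathrm{sgn}\,\xi(\Phi_{Ux})$. The predictor multiplies this bit by $\xi(h\circ U^{-1})/t$, clipped to $[-1,1]$.

Without clipping, the mean prediction would be $\sqrt{2/\pi}\,h(x)/t$. The Gaussian tail bound therefore gives $\|\sqrt{\pi/2}\,tf-h\|_\infty\le C/k$. Apply Theorem 2 with $b=1$, multiply the decoder by $\sqrt{\pi/2}\,t$, and clip it. □

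## Appendix 4 Proof of the lower bound, Theorem 8

We may assume that $b$ is odd. Let the seed consist of independent standard Gaussian vectors $g_1,\dots,g_b$. The sensor sends the signs of $g_i\cdot Ux$, and the predictor outputs
$$\mathrm{sgn}\sum_i\mathrm{sgn}(g_i\cdot Ux)\,\mathrm{sgn}(g_i\cdot Ue_1).$$
This is a majority of $b$ independent signs with mean $(2/\pi)\arcsin x_1$. Thus $f(x)=\varphi(x_1)$, where $\varphi$ is odd, continuous and independent of $d$, and $\varphi(u)\ge c\min\{1,u\sqrt b\}$ for $u\ge0$.

Put $u=1/(4\sqrt k)$ and $x_\pm=\pm ue_1+\sqrt{1-u^2}\,w$, with $w$ uniform on the unit sphere of $e_1^\perp$. Let $G=\sqrt kR$. As $d\to\infty$, the Gram matrix of the rows of $G$ restricted to $e_1^\perp$, divided by $d-1$, tends to $I_k$. Any $k$ coordinates of $\sqrt{d-1}\,w$ tend to a standard Gaussian vector in total variation. So, in probability, the law of $Gw$ given $G$ tends to $\mathcal N(0,I_k)$ in total variation.

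The laws of $(R,Rx_+)$ and $(R,Rx_-)$ are therefore at total variation distance at most
$$\frac{2u\,E\|Ge_1\|}{\sqrt{2\pi(1-u^2)}}+o(1)\le\frac14.$$
The targets are $\pm\varphi(u)$, so every decoder has average error at least $\frac34\varphi(u)$.

For $P_{1/2}f$, the first coordinate of the Poisson point of $x_\pm$ has mean $\pm u/2$. Its variance is $3/(4d)$, because $z_1^2-\|z\|^2/d$ is harmonic. The targets thus tend to $\pm\varphi(u/2)$, and the same argument applies. □

## Appendix 5 Standard inequalities

We record the classical results used above. Sauer's lemma, Massart's lemma, symmetrisation and contraction can be found in Mohri et al. (2012).

**Chi-square bound.** For $0<\eta<1$, $\Pr\{|\chi_k^2/k-1|>\eta\}\le2e^{-k\eta^2/8}$.

**Hypercontractivity** (Janson, 1997, Chapter 5). A real or complex polynomial $W$ of degree at most $n$ in Gaussian variables satisfies $\|W\|_q\le(q-1)^{n/2}\|W\|_2$ for $q\ge2$.

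**Sector bound** (Liskevich & Perelmuter, 1995). Let $1<p<\infty$ and $1/p+1/q=1$. A symmetric Markov semigroup is contractive on complex $L^p$ at all times $s$ with $\mathrm{Re}\,s>0$ and $\sin|\arg s|<2/\sqrt{pq}$.

**Two-constants bound.** Let $\tau$ be analytic near the closed unit disc. Suppose that $|\tau|\le M_1$ on the disc and $|\tau|\le M_0$ on $[-1,1]$, where $1\le M_0\le M_1$. Then $|\tau(z)|\le M_0M_1^{2|z|}$. Indeed, in either half-disc the semicircle has harmonic measure at most $(4/\pi)\arctan|z|$.

**Polynomial inequalities** (Borwein & Erdélyi, 1995, Section 5.1). If a real polynomial of degree at most $n$ is bounded by $1$ on $[-1,1]$, then its derivative is at most $n^2$ there (Markov), and it is at most $(2|u|)^n$ in absolute value for $|u|\ge1$ (Chebyshev). If a real trigonometric polynomial $p$ of degree at most $n$ is bounded by $1$ on $[-t_0,t_0]$, then (Videnskii)
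$$|p'(t)|\le\frac{n\cos(t/2)}{\sqrt{\sin^2(t_0/2)-\sin^2(t/2)}}\qquad(|t|<t_0).$$

**Gegenbauer expansions.** A continuous positive definite kernel $K(x\cdot y)$ on $S$ has $K=\sum_lw_lZ_l^{(d-2)/2}$, with $w_l\ge0$ and $\sum_lw_l=K(1)$ (Schoenberg, 1942). We have $(Z_l^\lambda)'=\frac{l(l+2\lambda)}{2\lambda+1}Z_{l-1}^{\lambda+1}$. For $\mu>1/2$ there are constants $\sigma_i>0$ such that (Olver et al., 2010, Eq. 18.18.8)
$$Z_L^\mu\big(u^2+(1-u^2)t\big)=\sum_{i=0}^L\sigma_i(1-u^2)^iZ_{L-i}^{\mu+i}(u)^2\,Z_i^{\mu-1/2}(t).$$
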